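# AC Optimal Power Flow Pursuit: Sharp Tracking Exponents under Short-Circuit and Strong-Convexity Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how accurately a controller that knows the line data, but not the loads, can follow the global solution of a time-varying AC optimal power flow (OPF) problem from voltage-magnitude measurements. The network is balanced, shunt-free and possibly meshed, and it satisfies a short-circuit condition. The Lagrangian is assumed strongly convex for bounded multipliers, and the inverters have room to probe. Let $\sigma$ bound the meter errors and the per-step drift of the data, and let tracking errors be measured in a capacity-weighted root-mean-square norm. The nonlinearity of the squared voltage magnitudes is shown to be dominated by one known operator, whose trace is bounded independently of the network size. This yields a deterministic controller with error $O(\sigma^{2/5})$. With $M$ meters and data fixed in advance, a randomized variant has error $O(\sqrt{\sigma\ln(M/\sigma)})$. The constants do not depend on size or topology. Both exponents are optimal over this class, and the second cannot be improved even if all past loads are disclosed to the controller.

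**Index Terms**—Distribution systems, optimal power flow, time-varying optimization, feedback optimization, fundamental limits.

## I. Introduction

This paper concerns the real-time operation of distribution networks with many inverter-interfaced resources. Its aim is to find the best accuracy with which voltage feedback can hold the inverters at the solution of the exact AC OPF problem when the loads are unknown and changing.

Dall'Anese and Simonetto [1] proposed to pursue OPF solutions by feeding voltage measurements into a primal-dual iteration built on the no-load linearization of the power flow. They stressed that such a controller does not need the loads throughout the feeder, and that its performance should not deteriorate with network size. Their theorem bounds the distance to the optimizer of a linearized and regularized problem, and it assumes that this optimizer moves slowly.

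Reaching the AC optimum requires the true voltage sensitivities, and these depend on the unknown loads. The nonconvex methods of [2], [3] take the sensitivities as given. With approximate sensitivities, the guarantees retain an error term that does not vanish with the drift [4], [5]. The missing information can be learned by exciting the inverters [6]–[10]. However, identifying a general sensitivity matrix takes as many experiments as there are inputs, and the loads move in the meantime. Moreover, Lipschitz bounds on the motion of the optimizer, such as those of [11], use uniform linear independence of the active constraints, which is restrictive when meters are electrically close.

Three results are proved here.

1. Under a short-circuit condition of the type introduced in [12], the nonlinearity of the squared voltage magnitudes is *trace class*, uniformly over networks (Theorem 1). For every $d$, there are $d$ input directions, computed from impedances and ratings, outside of which the no-load sensitivities are accurate to $O(1/d)$. The same directions serve all nodes and all admissible loads.
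2. If the Lagrangian is also strongly convex for bounded multipliers and the inverters have room to probe, probing these directions tracks the global AC optimum (Theorem 2). The error is $O(\sigma^{2/5})$ deterministically. It is $O(\sqrt{\sigma\ln(M/\sigma)})$ with random probe signs, when the data do not react to those signs. Neither independence of the active constraints nor slow motion of the optimizer is assumed.
3. Over this class, both rates are optimal up to logarithms (Theorem 3). Randomization therefore changes the exponent. In the worst case, it makes voltage feedback as accurate, up to a logarithm, as knowing every load with a delay of one step.

Several ingredients have precedents. Low rank is used as a prior for estimating grid sensitivities in [13]. Hessian-trace bounds are assumed in the zeroth-order literature [14], where they also separate deterministic from randomized methods [15]. Theorem 1 derives such a bound from the circuit laws, with one known operator for all constraints. Canceling arbitrary bounded noise by random probe signs goes back to Granichin [16]; see also [17]. Hiding a high-dimensional signal under small errors is the mechanism of [18]. The optimization step is the classical gradient method for a maximum of smooth functions [19, Sec. 2.3], and square-root stability under quadratic growth is standard [20].

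Section II states the model. Section III develops the structural result and the controllers. Section IV presents the feeders that give the lower bounds, and Section V concludes. The proofs are collected in the Appendix.

## II. Preliminaries and System Model

### A. System model

Consider a connected, balanced network with nodes $\{0\}\cup\mathcal N$, where $\mathcal N=\{1,\dots,N\}$, and lines $\mathcal E$. Node $0$ is the slack bus, with $V_0=1$. There are no shunts. The line impedances $z_e\neq0$ have arguments in a common interval of half-width $\vartheta\le\pi/4$, as is the case whenever resistances and reactances are nonnegative. Let $Y$ be the admittance matrix with the slack row and column removed, and let $Z=Y^{-1}$.

Node $n$ has a rating $S_n>0$, and the power base is chosen so that $\sum_nS_n=1$. The net constant-power injection at node $n$ is $S_nw_n$, where
$$w\in\mathcal W:=\{w\in\mathbb C^N:\ |w_n|\le1\text{ for all }n\}.$$

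An overline denotes conjugation, $\mathrm j=\sqrt{-1}$, and products and quotients of vectors are entrywise. The space $\mathbb C^N$ is treated as a real Euclidean space, with
$$\langle a,b\rangle=\sum_nS_n\Re\{\bar a_nb_n\},\qquad \|a\|^2=\langle a,a\rangle,\qquad \|a\|_1=\sum_nS_n|a_n|.$$
Thus $\|a\|_1\le\|a\|\le\|a\|_\infty$. Gradients and projections refer to this inner product.

With $T:=Z\,\mathrm{diag}(S)$, the AC power-flow equations for $v=(V_n)_{n\in\mathcal N}$ read
$$v=\mathbf 1+T(\bar w/\bar v).\tag{1}$$
Let $\zeta$ be the largest effective resistance between the slack bus and a node when line $e$ is given resistance $|z_e|$.

*Assumption 1 (short-circuit condition).* $\xi:=\zeta/\cos\vartheta\le0.24$. $\square$

For a radial feeder with a uniform $R/X$ ratio, $\xi$ is the largest path impedance times the total rating. The solvability condition of [12] requires this product to be below $1/4$.

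Under Assumption 1, equation (1) has exactly one solution with $\|v-\mathbf 1\|_\infty\le0.4$ for each $w\in\mathcal W$, and this solution is smooth in $w$ (Appendix A). The network is taken to operate there. Write $h_n(w):=|V_n|^2$.

### B. Problem setup

At time $k$ the injection is $w=u^k-\ell^k$, where $u^k$ collects the inverter setpoints and $\ell^k$ the unknown loads. The setpoint at node $n$ lies in a real subspace $\mathcal U_n\subseteq\mathbb C$. The choices $\{0\}$, $\mathbb R$, $\mathrm j\mathbb R$ and $\mathbb C$ describe no control, real-power control, reactive-power control and joint control. Let $\mathcal U=\prod_n\mathcal U_n$, and let $\mathcal Y^k=\prod_n\mathcal Y_n^k\subseteq\mathcal U$ be the operating set.

Voltages are metered and regulated at a set $\mathcal M\subseteq\mathcal N$ of $M\ge1$ nodes. The target problem is
$$(\mathrm{OPF}^k)\qquad\min_{u\in\mathcal Y^k}f^k(u)\quad\text{subject to}\quad (V^{\min})^2\le h_n(u-\ell^k)\le(V^{\max})^2,\quad n\in\mathcal M.$$
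Its voltage constraints are written as $g_i^k(u)\le0$, $i=1,\dots,2M$.

After applying $u^k\in\mathcal Y^k$, the controller receives
$$y_n^k=h_n(u^k-\ell^k)+e_n^k,\qquad n\in\mathcal M.$$
A *controller* is any rule that selects $u^k$ from the earlier readings, the costs and sets up to time $k$, the network data, and the constants in the assumptions. A randomized controller may also flip coins. The sequences $\ell^k,e^k,f^k,\mathcal Y^k$ are fixed in advance. They may depend on the controller's rule, but not on its coin flips.

## III. Design of Feedback Controllers

### A. What the linear power-flow model misses

The no-load sensitivities are $\langle\nabla h_n(0),b\rangle=2\Re\{(T\bar b)_n\}$. Up to the factor 2, they are the coefficients used in [1]. The first result describes how the true sensitivities can differ from them.

**Theorem 1.** *Let Assumption 1 hold, and put $\beta:=C_0\xi^2$ for a suitable absolute constant $C_0$. There is a self-adjoint positive semidefinite real-linear operator $\Lambda$, determined by the impedances and ratings, such that*
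$$\operatorname{tr}\Lambda\le\beta,\qquad\|\Lambda b\|\le\beta\|b\|_1,\tag{2}$$
$$|\langle\nabla h_n(w)-\nabla h_n(w'),b\rangle|\le\|w-w'\|\,\|\Lambda b\|\tag{3}$$
*for all $n\in\mathcal N$, $w,w'\in\mathcal W$ and $b\in\mathbb C^N$. Moreover, $\|\nabla h_n(w)\|\le14\xi$.*

*Proof.* Appendix A, where $\Lambda$ is constructed. $\square$

The trace is a sum of $2N$ eigenvalues, yet its bound does not involve $N$. The proof rests on a cancellation that occurs for the *squared* magnitude.

Diagonalize the quadratic form $\|\Lambda b\|^2$ on $\mathcal U$. This gives an orthonormal basis $\{\psi_j\}$ of $\mathcal U$ and numbers $\lambda_1\ge\lambda_2\ge\dots\ge0$ with $\|\Lambda b\|^2=\sum_j\lambda_j^2\langle\psi_j,b\rangle^2$ for $b\in\mathcal U$. Then
$$\sum_j\lambda_j\le\beta,\qquad\lambda_j\|\psi_j\|_\infty\le\beta.\tag{4}$$
The first bound holds because restriction does not increase singular values. For the second, apply $\lambda_j|\langle\psi_j,b\rangle|\le\beta\|b\|_1$ to the vector $b$ that keeps one entry of $\psi_j$ and is zero elsewhere.

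Put $J_{nj}(w):=\langle\nabla h_n(w),\psi_j\rangle$. For any index set $\mathcal I$, taking $b$ in the span of $\{\psi_j\}_{j\in\mathcal I}$ in (3) gives
$$\sum_{j\in\mathcal I}\big(J_{nj}(w)-J_{nj}(w')\big)^2\le\|w-w'\|^2\max_{j\in\mathcal I}\lambda_j^2.\tag{5}$$

### B. Target time-varying optimization problem

Fix $m,L,B>0$, $\varrho\in(0,1]$ and $\sigma\in(0,1/4]$. The following are assumed for all $k$.

*Assumption 2 (room to probe).* The sets $\mathcal Y_n^k$ are closed and convex, and both $\mathcal Y^k$ and $\mathcal Y^k-\ell^k$ lie in $\mathcal W$. There is a known $o\in\mathcal U$ such that each $\mathcal Y_n^k$ contains $\{a\in\mathcal U_n:|a-o_n|\le\varrho\}$. $\square$

*Assumption 3 (strongly convex Lagrangian).*

- (a) On $\mathcal U\cap\mathcal W$, the gradient of $f^k$ is bounded by $L$ and is $L$-Lipschitz.
- (b) The functions $f^k$ and $f^k+Bg_i^k$ are $m$-strongly convex on $\mathcal Y^k$.
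- (c) $(\mathrm{OPF}^k)$ has a Karush–Kuhn–Tucker (KKT) point $u^{*,k}$ whose voltage multipliers sum to at most $B$. $\square$

*Assumption 4 (drift and meter errors).* One has $\|\ell^{k+1}-\ell^k\|\le\sigma$ and $|e_n^k|\le\sigma$. The Hausdorff distance between $\mathcal Y^{k+1}$ and $\mathcal Y^k$ is at most $\sigma$, and $|f^{k+1}-f^k|\le\sigma$ on $\mathcal U\cap\mathcal W$. $\square$

The feasible set may be nonconvex, and the multipliers need not be unique. Put $g_0^k:=0$ and define the exact penalty function
$$\Phi^k:=\max_{0\le i\le2M}\,(f^k+Bg_i^k).$$

**Lemma 1.** *(i) Under Assumptions 1–4, $u^{*,k}$ is the unique global solution of $(\mathrm{OPF}^k)$, and it minimizes $\Phi^k$ over $\mathcal Y^k$. For a constant $C$ depending only on $m,L,B$,*
$$\|u^{*,k}-u^{*,k'}\|^2\le C\sigma|k-k'|.\tag{6}$$
*(ii) Let Assumptions 1, 2 and 3(a) hold. Suppose that some point of $\mathcal Y^k$ satisfies $g_i^k\le-\gamma$ for all $i\ge1$, with $\gamma\ge4\beta$, and that $f^k$ is $(m+4L\beta/\gamma)$-strongly convex. Then Assumptions 3(b) and 3(c) hold with $B=4L/\gamma$.*

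*Proof.* Appendix B. $\square$

Voltage variations are of order $\xi$, whereas $\beta$ is of order $\xi^2$. Part (ii) thus covers strongly convex costs with a Slater margin proportional to $\xi$, once $\xi$ is below a size-independent threshold. The voltage limits may bind.

### C. Feedback controllers pursuing AC OPF solutions

Choose a probe amplitude $\delta$. Let $1,\dots,d$ be the indices with $\lambda_j\ge\beta\delta/\varrho$. By (4), $d\le1/\delta$, and $\|\delta\psi_j\|_\infty\le\varrho$ for $j\le d$.

Time is divided into rounds of three steps. Direction $j\le d$ is probed once every $P_j$ rounds, where $P_j$ is the power of two satisfying
$$\beta/\lambda_j\le P_j<2\beta/\lambda_j.$$
Then $P_j\le2/\delta$ and $\sum_{j\le d}1/P_j\le1$. Each direction can therefore be given its own residue class of rounds. Indeed, if classes are assigned in the order $j=1,2,\dots$, only $\sum_{i<j}P_j/P_i<P_j$ residues modulo $P_j$ are occupied when direction $j$ is reached.

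The two controllers differ in the amplitude, in the probe signs $\varsigma_t$, and in the number $R_j$ of samples averaged.

| Controller | $\delta$ | $\varsigma_t$ | $R_j$ |
|---|---|---|---|
| Deterministic | $\sigma^{2/5}$ | $1$ | $1$ |
| Randomized | $\sigma^{1/2}$ | independent, uniform on $\{\pm1\}$ | $P_j$ |

Round $t$ starts from $x^t\in\mathcal Y^{3t}$ and proceeds as follows.

**[S1]** Apply $u^{3t}=x^t$. Let $p=\delta\psi_j$ if the round belongs to direction $j$, and let $p=0$ if it is unassigned. For $k=3t+1,3t+2$, put
$$\check x^k=\mathrm{proj}_{\mathcal Y^k}\{x^t\},\qquad c^k=\check x^k+\frac{|p|}{\varrho}\,(o-\check x^k),$$
with $|p|$ taken entrywise. Apply $u^{3t+1}=c^{3t+1}+\varsigma_tp$, and then $u^{3t+2}=c^{3t+2}-\varsigma_tp$.

**[S2]** For $n\in\mathcal M$, record the sample
$$X_n^t=\varsigma_t\,(y_n^{3t+1}-y_n^{3t+2})/(2\delta).$$
For $j\le d$, let $\hat J_{nj}$ be the average of the last $R_j$ samples taken in direction $j$. For $j>d$, or while fewer than $R_j$ samples exist, let $\hat J_{nj}=J_{nj}(0)$.

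**[S3]** Let $\hat g_i$ be the affine function obtained from $g_i^{3t}$ by replacing $h_n(u-\ell^{3t})$ with $y_n^{3t}+\sum_j\hat J_{nj}\langle\psi_j,u-x^t\rangle$. Compute
$$\tilde x^t=\arg\min_{u\in\mathcal Y^{3t}}\Big\{\langle\nabla f^{3t}(x^t),u\rangle+B\max_{0\le i\le2M}\hat g_i(u)+\frac{\|u-x^t\|^2}{2\alpha}\Big\},\tag{7}$$
and set $x^{t+1}=\mathrm{proj}_{\mathcal Y^{3t+3}}\{\tilde x^t\}$.

Every applied setpoint lies in $\mathcal Y^k$, because its $n$th entry is a convex combination of a point of $\mathcal Y_n^k$ and a point of the ball in Assumption 2.

**Theorem 2.** *Let Assumptions 1–4 hold. There are a stepsize $\alpha>0$ and a constant $C$, depending only on $m,L,B,\varrho$, such that the following hold from every initial point.*

*(i) The deterministic controller satisfies*
$$\|u^k-u^{*,k}\|\le C\sigma^{2/5}\qquad\text{for all }k\ge C\sigma^{-2/5}\ln(1/\sigma).$$

*(ii) The randomized controller satisfies*
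$$\mathbb E\|u^k-u^{*,k}\|^2\le C\sigma\ln(M/\sigma)\qquad\text{for all }k\ge C\sigma^{-1}\ln(1/\sigma).$$

*Proof.* Appendix C. $\square$

The exponent $2/5$ balances three errors: $1/d$ from the unprobed directions, $\delta$ from the probes themselves, and $\sqrt d\,\sigma/\delta$ from disturbed samples. Random signs allow the last error to be averaged out. Long averages are affordable because, by (5), the sensitivities in weak directions vary little.

*Remark 1.* The bounds concern the applied setpoints, including the probes. The cost gap is at most $L\|u^k-u^{*,k}\|$. Each constraint $g_i^k\le0$ is violated by at most $14\xi\|u^k-u^{*,k}\|$. Exact feasibility is not claimed. $\square$

*Remark 2.* By duality, (7) is a projected gradient step on the estimated Lagrangian. For separable costs, it is therefore the local inverter update of [1] with corrected sensitivities and no regularization. Finding its multipliers, however, takes one convex program per round, and this computation does grow with the network. $\square$

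## IV. Examples of Worst-Case Feeders

Two radial feeders show that the exponents in Theorem 2 cannot be improved. In both, every line has the same real impedance $r$, a small absolute constant, so that $\xi=2r$. The limits are $V^{\max}=1$ and $V^{\min}=1/2$. The operating sets are constant, and the cost is $\frac12\|u-u^{\rm ref}\|^2$.

*Star feeder.* A hub, node 1, is joined to the slack bus and to $d$ leaves. The hub has rating $1/2$, real-power setpoint $p\in[0,1/2]$ and reference $1/2$. Each leaf has rating $1/(2d)$, setpoint $\mathrm jq_n$ with $|q_n|\le1/2$, and reference $0$. As in the test case of [1], the cost penalizes curtailment and reactive power quadratically.

*Path feeder.* The nodes $0,1,2$ form a path, with $S_1=1-\sigma$ and $S_2=\sigma$. The setpoints are real, with $\mathcal Y=[0,1/2]^2$ and $u^{\rm ref}=(3/2,1/2)$. Only node 1 is metered.

**Theorem 3.** *There are absolute constants $r,c,m,L,B,\varrho>0$ with the following properties for every $\sigma\in(0,1/4]$.*

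*(i) Take the star feeder with a suitable $d$ of order $\sigma^{-2/5}\ln^{1/5}(1/\sigma)$. For every deterministic controller, there are loads and meter errors such that Assumptions 1–4 hold and*
$$\limsup_{k\to\infty}\|u^k-u^{*,k}\|\ge c\,\sigma^{2/5}\ln^{-1/5}(1/\sigma).$$
*This holds when every node is metered. If only the hub is metered, it holds with exact readings.*

*(ii) Take the path feeder. For every controller, even one that is randomized and is told $\ell^0,\dots,\ell^{k-1}$ before choosing $u^k$, there are loads such that Assumptions 1–4 hold with exact readings and*
$$\mathbb E\|u^k-u^{*,k}\|^2\ge\sigma/16\qquad\text{for all }k.$$

*Proof.* Appendix D. $\square$

The two obstructions are different. On the path, a small marginal inverter must absorb an unpredictable change of load. On the star, the optimizer moves by only $O(\sigma)$ per step, but it depends on the signs of the reactive loads at the leaves. Small changes of the hub load conceal these signs from any predictable probing sequence that stays near the optimum. On the same star, the randomized controller achieves error $O(\sqrt{\sigma\ln(1/\sigma)})$.

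## V. Concluding Remarks

Under Assumptions 1–4, the global AC OPF solution can be tracked from voltage magnitudes, without load information, with an accuracy independent of network size. The optimal exponent is $2/5$ for deterministic controllers. It is $1/2$ for randomized controllers, with a logarithmic dependence on the number of meters. Both upper bounds follow from the trace bound on the power-flow nonlinearity. The logarithmic gaps remain open, and the constants have not been optimized. Unbalanced networks, shunts and inverter dynamics are not covered.

## Appendix

### A. Proof of Theorem 1

In this subsection, $C$ denotes absolute constants.

*Step 1: energy estimates.* Orient each line $e$, and call its endpoints $e^+$ and $e^-$. For a complex function $F$ on $\{0\}\cup\mathcal N$, define
$$\partial_eF=\sqrt{\zeta/|z_e|}\,(F_{e^+}-F_{e^-}),\qquad \mathrm{av}_eF=\tfrac12(F_{e^+}+F_{e^-}),$$
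$$\|F\|_H^2=|F_0|^2+\sum_e|\partial_eF|^2.$$
Call this Hilbert space $H$. Vectors of the form $Zc$ or $Tb$ are extended by $0$ at the slack bus, and $v$ is extended by $1$.

The variational characterization of effective resistance gives $|F_n-F_0|^2\le\sum_e|\partial_eF|^2$. Hence $\|F\|_\infty\le\sqrt2\|F\|_H$, and the factor $\sqrt2$ can be dropped if $F_0=0$. The product rule
$$\partial_e(FG)=\mathrm{av}_eF\,\partial_eG+\mathrm{av}_eG\,\partial_eF\tag{8}$$
then gives $\|FG\|_H\le C\|F\|_H\|G\|_H$.

Put $\omega_e=|z_e|/z_e$. If $F_0=G_0=0$, then
$$\mathcal B(F,G):=\sum_e\omega_e\,\partial_eF\,\partial_eG=\zeta\,F^{\mathsf T}YG,\qquad |\mathcal B(F,\bar F)|\ge\cos\vartheta\,\|F\|_H^2.$$
Thus $Y$ is invertible. Taking $F=Zc$ gives $\|Zc\|_H\le\xi\sum_n|c_n|$. In particular,
$$\|Tb\|_\infty\le\|Tb\|_H\le\xi\|b\|_1.\tag{9}$$

Let $\mathbf e_n$ be the coordinate vectors. The squared Hilbert–Schmidt norm of $T:(\mathbb C^N,\|\cdot\|)\to H$ is $\sum_nS_n\|Z\mathbf e_n\|_H^2\le\xi^2$. Equivalently, if $\pi_e$ denotes the squared norm of the functional $b\mapsto\partial_eTb$, then
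$$\sum_e\pi_e\le\xi^2.\tag{10}$$

*Step 2: the power flow and its derivatives.* By (9), the right side of (1) maps the ball $\|v-\mathbf 1\|_\infty\le0.4$ into itself, with Lipschitz constant at most $0.24/0.6^2=2/3$. This proves existence and uniqueness in that ball, and continuity in $w$.

Put $\phi=1/\bar v$. Then $|\phi|\le5/3$ and
$$\partial_e\phi=-\phi_{e^+}\phi_{e^-}\overline{\partial_eT(\bar w\phi)},\tag{11}$$
so $\|\phi\|_H\le C$. The real-linear map $\mathcal Rx:=T(\bar w\phi^2\bar x)$ satisfies
$$\|\mathcal Rx\|_\infty\le\tfrac{25}{9}\xi\|x\|_1\le\tfrac23\|x\|_\infty.\tag{12}$$
Hence $(I+\mathcal R)^{-1}$ has norm at most $3$ for $\|\cdot\|_\infty$, and $v$ is smooth by the implicit function theorem. Its directional derivatives satisfy
$$(I+\mathcal R)v_a=T(\phi\bar a),\tag{13}$$
$$(I+\mathcal R)v_{ab}=-T(\phi^2\bar v_a\bar b)+T\big((2\bar w\phi^3\bar v_a-\bar a\phi^2)\bar v_b\big).\tag{14}$$
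By (13), $\|v_a\|_\infty\le5\xi\|a\|$, which gives $\|\nabla h_n\|\le14\xi$. Also $v_a=Ta'$, where $a'=\phi\bar a-\bar w\phi^2\bar v_a$ has $\|a'\|\le C\|a\|$. In particular, $\|v_a\|_H\le C\|a\|$.

*Step 3: the operator.* Given $b$, put $x=T\bar b$. Define three maps, each complex-linear in $\bar b$:

- $A_1\bar b=\xi x$, with the norm $\|\cdot\|$.
- $A_2\bar b=(\sqrt{\pi_e}\,\mathrm{av}_ex)_{e\in\mathcal E}$, with the unweighted Euclidean norm.
- $A_3\bar b$ is the following trilinear form on $H\times H\times\mathbb C^N$, with the Hilbert–Schmidt norm:
$$(p,q,c)\mapsto\sum_e\omega_e\,p_{e^+}q_{e^-}\,\overline{\partial_eT\bar c}\;\partial_ex.$$

These maps depend only on impedances and ratings. Put $\mathsf N(b)=(\sum_i\|A_i\bar b\|^2)^{1/2}$.

Point evaluations on $H$ have norm at most $\sqrt2$. By this and (10), each of $A_1,A_2$ is $T$ followed by a map of Hilbert–Schmidt norm at most $\sqrt2\xi$. Each therefore has nuclear norm at most $\sqrt2\xi^2$. The map $A_3$ is a sum over the lines of rank-one maps of norm at most $2\pi_e$, so its nuclear norm is at most $2\xi^2$.

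Passing to real scalars doubles nuclear norms. Thus the positive semidefinite factor $\Lambda_0$ in the polar decomposition of $b\mapsto(A_1\bar b,A_2\bar b,A_3\bar b)$ satisfies
$$\|\Lambda_0b\|=\mathsf N(b),\qquad\operatorname{tr}\Lambda_0\le10\xi^2.$$
Furthermore, $\|A_3\bar b\|\le2\sum_e\sqrt{\pi_e}\,|\partial_ex|\le2\xi\|x\|_H$, while $\|A_1\bar b\|$ and $\|A_2\bar b\|$ are at most $\xi\|x\|_\infty$. By (9), $\mathsf N(b)\le4\xi^2\|b\|_1$.

*Step 4: a commutator bound.* Suppose that $\partial_eF$ is a sum of at most three terms $p_{e^+}q_{e^-}\overline{\partial_eTc}$, where $p,q,c$ do not depend on $e$ and $\|p\|_H\|q\|_H\|c\|\le\kappa$. The claim is that
$$\|T(F\bar b)-Fx\|_\infty\le C\kappa\,\mathsf N(b).\tag{15}$$

Fix a node $n$ and put $G=Z\mathbf e_n/\zeta$, so that $\|G\|_H\le\xi/\zeta\le\sqrt2$. Since $Z$ is symmetric,
$$T(F\bar b)_n=\mathcal B(x,FG),\qquad F_nx_n=\mathcal B(G,Fx).$$
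Subtract and apply (8). The terms containing $\mathrm{av}_eF$ cancel, leaving
$$T(F\bar b)_n-F_nx_n=\sum_e\omega_e\,\partial_eF\,\mathrm{av}_eG\,\partial_ex-\sum_e\omega_e\,\partial_eF\,\mathrm{av}_ex\,\partial_eG.$$

Since $|\partial_eF|\le6\kappa\sqrt{\pi_e}$, the Cauchy–Schwarz inequality bounds the second sum by $C\kappa\|A_2\bar b\|$. In the first sum, use
$$p_{e^+}q_{e^-}\,\mathrm{av}_eG=\tfrac12\big((pG)_{e^+}q_{e^-}+p_{e^+}(qG)_{e^-}\big).$$
That sum becomes a combination of at most six values of the form $A_3\bar b$. The product bound in $H$ shows that it is at most $C\kappa\|A_3\bar b\|$. This proves (15).

By (11), the claim applies to $F=\phi$ with $\kappa=C$. It also applies to $F=\phi^2\bar v_a$ with $\kappa=C\|a\|$, by (11) and the identity
$$\partial_e(\phi^2\bar v_a)=\phi_{e^+}^2\,\overline{\partial_eTa'}+(\bar v_a)_{e^-}(\phi_{e^+}+\phi_{e^-})\,\partial_e\phi.$$

*Step 5: cancellation.* Put $F=\phi^2\bar v_a$, $\rho_1=v_b-\phi x$ and $\rho_2=v_{ab}+Fx$. By (13),
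$$(I+\mathcal R)\rho_1=[T(\phi\bar b)-\phi x]-\mathcal R(\phi x).$$
Using (12), (15) and $\xi\|x\|\le\mathsf N(b)$, one obtains $\|\rho_1\|_\infty\le C\,\mathsf N(b)$. It follows that $\xi\|v_b\|\le C\,\mathsf N(b)$. By (14),
$$(I+\mathcal R)\rho_2=-[T(F\bar b)-Fx]+\mathcal R(Fx)+T\big((2\bar w\phi^3\bar v_a-\bar a\phi^2)\bar v_b\big).$$
The first two terms are bounded by (15) and (12). By (9) and Cauchy–Schwarz, the last is at most $C\xi\|a\|\|v_b\|$. Hence $\|\rho_2\|_\infty\le C\|a\|\,\mathsf N(b)$.

Finally, $\bar v\phi=1$ implies $\bar v_a\phi x-\bar vFx=0$. The second derivative of $|v|^2$ is therefore
$$2\Re\{\bar v_av_b+\bar v\,v_{ab}\}=2\Re\{\bar v_a\rho_1+\bar v\rho_2\}.$$
Each entry is at most $C\|a\|\,\mathsf N(b)$ in absolute value. Take $\Lambda=C\Lambda_0$ and integrate along the segment from $w'$ to $w$. This gives (3), and Step 3 gives (2). $\blacksquare$

### B. Proof of Lemma 1

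(i) Let $\mu$ be the multiplier in Assumption 3(c). The Lagrangian $f^k+\sum_i\mu_ig_i^k$ is a convex combination of the functions $f^k+Bg_i^k$, $0\le i\le2M$. It is thus $m$-strongly convex and at most $\Phi^k$. By the KKT conditions, it is minimized over $\mathcal Y^k$ at $u^{*,k}$, where it equals $\Phi^k$. Therefore
$$\Phi^k(u)\ge\Phi^k(u^{*,k})+\tfrac m2\|u-u^{*,k}\|^2,\qquad u\in\mathcal Y^k.\tag{16}$$
Since $\Phi^k=f^k$ at feasible points, $u^{*,k}$ is the unique global solution.

Put $s=\sigma|k-k'|$ and $u=\mathrm{proj}_{\mathcal Y^k}\{u^{*,k'}\}$. Assumption 4 and the gradient bounds give $\|u-u^{*,k'}\|\le s$ and $\Phi^k(u)\le\min\Phi^{k'}+Cs$. Exchanging $k$ and $k'$ gives $\min\Phi^{k'}\le\min\Phi^k+Cs$. Hence $\|u-u^{*,k}\|^2\le Cs$ by (16). Since $\mathcal W$ has diameter 2, (6) follows.

(ii) Let $\hat u$ be the strictly feasible point, and let $u^*$ be a global solution. By Theorem 1, each $\nabla g_i^k$ is $\beta$-Lipschitz. For every active constraint,
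$$\langle\nabla g_i^k(u^*),\hat u-u^*\rangle\le-\gamma+2\beta\le-\gamma/2.$$
This is the Mangasarian–Fromovitz condition, so multipliers $\mu$ exist. Testing stationarity against $\hat u-u^*$ gives $0\le2L-\frac\gamma2\sum_i\mu_i$, which is (c). Adding $Bg_i^k$ to $f^k$ reduces its strong convexity constant by at most $B\beta$, which gives (b). $\blacksquare$

### C. Proof of Theorem 2

Here $C$ depends only on $m,L,B,\varrho$ and on two numbers $P_0,\alpha$, which are chosen in Step 3 from these same parameters. Note that $\beta$ is bounded by an absolute constant and that $\sigma\le\delta$.

Let $\epsilon^2=\sigma^{4/5}$ for the deterministic controller, for which expectations can be ignored. Let $\epsilon^2=\sigma\ln(M/\sigma)$ for the randomized controller. Define
$$w^t=x^t-\ell^{3t},\qquad w_*^t=u^{*,3t}-\ell^{3t},\qquad a_t=\|w^t-w_*^t\|,\qquad\Delta_t=\|\tilde x^t-x^t\|,$$
$$\eta_t^2=\max_{n\in\mathcal M}\sum_j\big(\hat J_{nj}-J_{nj}(w^t)\big)^2,$$
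where $\hat J$ is the estimate used in round $t$. Assumption 4, boundedness of $\mathcal W$ and (6) give
$$\|w^{t+1}-w^t\|\le\Delta_t+6\sigma,\qquad\|w_*^s-w_*^t\|^2\le C\sigma|s-t|.\tag{17}$$

*Step 1: one optimization step.* Drop the time indices. Let $\Phi_x$ be $\Phi$ with each piece $f+Bg_i$ replaced by its exact linearization at $x$. Put
$$\hat\Phi(u)=f(x)+\langle\nabla f(x),u-x\rangle+B\max_i\hat g_i(u),\qquad L'=L+B\beta.$$
For $u\in\mathcal Y$,
$$\tfrac m2\|u-x\|^2\le\Phi(u)-\Phi_x(u)\le\tfrac{L'}2\|u-x\|^2,\qquad|\hat\Phi(u)-\Phi_x(u)|\le B(\sigma+\eta\|u-x\|).$$
Strong convexity of the objective in (7) gives
$$2\alpha\hat\Phi(\tilde x)+\Delta^2+\|\tilde x-u^*\|^2\le2\alpha\hat\Phi(u^*)+a^2.$$
Combining these bounds with $\Phi(\tilde x)\ge\Phi(u^*)$ yields
$$\|\tilde x-u^*\|^2\le(1-\alpha m)a^2-(1-\alpha L')\Delta^2+2\alpha B\eta(a+\Delta)+4\alpha B\sigma.$$

Use $2B\eta(a+\Delta)\le\frac m2(a^2+\Delta^2)+4B^2\eta^2/m$. Require $\alpha(L'+m/2)\le1/2$, and put $\nu=\alpha m/4$. By (6), $a_{t+1}\le\|\tilde x^t-u^{*,3t}\|+C\sqrt\sigma$, and so $a_{t+1}^2\le(1+\nu)\|\tilde x^t-u^{*,3t}\|^2+C\sigma$. With $\chi=32B^2/m^2$, the result is
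$$a_{t+1}^2\le(1-\nu)a_t^2-\tfrac12\Delta_t^2+\nu\chi\eta_t^2+C\sigma.\tag{18}$$

*Step 2: the sensitivity error.* Let $P_0\ge1$ be an integer. Put $Q=P_0^2$ and $K=\max\{1,\max_{j\le d}R_jP_j\}$. The claim is that, for $t\ge K+Q$,
$$\mathbb E\eta_t^2\le36\beta^2\Big(Q\sum_{i=1}^Q\mathbb E\Delta_{t-i}^2+\frac1{P_0}\max_{t-K<s\le t}\mathbb Ea_s^2\Big)+C\epsilon^2.\tag{19}$$

Consider a round $s$ that probes direction $j$. For $i=1,2$, put $w_{(i)}=c^{3s+i}-\ell^{3s+i}$. These points do not depend on $\varsigma_s$. They are within $C\sigma$ of each other and within $C\delta$ of $w^s$. Both $w_{(i)}\pm p$ lie in $\mathcal W$. Write $h_n(w_{(i)}\pm p)=E_i\pm O_i$. Then
$$X_n^s=\frac{O_1+O_2}{2\delta}+\varsigma_s\,\frac{E_1-E_2+e_n^{3s+1}-e_n^{3s+2}}{2\delta}.$$
Here $O_i/\delta$ is the average of $J_{nj}$ over the segment $[w_{(i)}-p,\,w_{(i)}+p]$, and $|E_1-E_2|\le C\sigma$. By (5),
$$X_n^s=J_{nj}(w^s)+b_n^s+\varsigma_s\upsilon_n^s,\qquad|b_n^s|\le C\lambda_j\delta,\qquad|\upsilon_n^s|\le C\sigma/\delta,$$
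and $\upsilon_n^s$ is determined by the signs before round $s$.

Let $\mathrm{avg}_j$ denote the average over the last $R_j$ rounds $s\le t$ of direction $j$. These rounds are deterministic and lie in $(t-R_jP_j,\,t]$. For $j\le d$,
$$\hat J_{nj}-J_{nj}(w^t)=\mathrm{avg}_j\,b_n^s+\mathrm{avg}_j\,\varsigma_s\upsilon_n^s+\mathrm{avg}_j\big[J_{nj}(w^s)-J_{nj}(w^t)\big].\tag{20}$$
At the cost of a factor 3, the sums of squares of these three terms can be bounded separately.

*(a) Truncation and bias.* By (5), the directions $j>d$ contribute at most $(\beta\delta/\varrho)^2$ to $\eta_t^2$. The first term of (20) contributes at most $C\delta^2\sum_j\lambda_j^2$. Both are at most $C\epsilon^2$.

*(b) Disturbances.* For the deterministic controller, the second term of (20) contributes at most
$$Cd\sigma^2/\delta^2\le C\sigma^2/\delta^3=C\epsilon^2.$$

For the randomized controller, $\sum_{j\le d}\psi_j\,\mathrm{avg}_j\,\varsigma_s\upsilon_n^s$ is a sum of martingale differences in $\mathcal U$. Their norms have deterministic bounds whose squares sum to
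$$\Sigma\le C\frac{\sigma^2}{\delta^2}\sum_{j\le d}\frac1{R_j}\le C\sigma.$$
By Pinelis' inequality [21, Thm. 3.5], such a sum in a Hilbert space has norm at least $\rho$ with probability at most $2\exp(-\rho^2/(2\Sigma))$. Take a union bound over the meters and integrate. The expected maximum of the squared norms is at most $2\Sigma(1+\ln2M)\le C\epsilon^2$.

*(c) Outdated samples with $P_j\le P_0$.* These samples are less than $Q$ rounds old. By (5) and (17), their contribution to the third term of (20) is at most
$$\beta^2\Big(2Q\sum_{i=1}^Q\Delta_{t-i}^2+72Q^2\sigma^2\Big).$$

*(d) Outdated samples with $P_j>P_0$.* Put $D_{nj}^s=J_{nj}(w_*^s)-J_{nj}(w_*^t)$. By (5) and Jensen's inequality, these directions contribute at most
$$3\sum_{j:P_j>P_0}\lambda_j^2\big(\mathrm{avg}_j\,a_s^2+a_t^2\big)+3\sum_{j\le d}\mathrm{avg}_j\,(D_{nj}^s)^2.\tag{21}$$
In the first sum, $\lambda_j<2\beta/P_0$, so $\sum\lambda_j^2\le2\beta^2/P_0$. That part of (21) does not depend on $n$, and its expectation is at most $12\beta^2P_0^{-1}\max_{t-K<s\le t}\mathbb Ea_s^2$.

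For the second sum, split $(t-R_jP_j,\,t]$ into $R_j$ blocks of $P_j$ rounds. Each block contains exactly one round $s$ of direction $j$. For every $s'$ in that block, (5) and (17) give
$$(D_{nj}^s)^2\le C\lambda_j^2\sigma P_j+2(D_{nj}^{s'})^2.$$
Averaging over $s'$ and over the blocks gives
$$\mathrm{avg}_j\,(D_{nj}^s)^2\le C\lambda_j^2\sigma P_j+\frac2{R_jP_j}\sum_{t-R_jP_j<s'\le t}(D_{nj}^{s'})^2.$$
The first terms sum to at most $C\sigma$, because $\lambda_j^2P_j\le2\beta\lambda_j$.

Group the remaining terms by their period $P$, which also determines $R$. Apply (5) to a whole group at each fixed $s'$. By (17), the group contributes at most
$$2(2\beta/P)^2\cdot C\sigma RP\le C\sigma R/P.$$
Now sum over the powers of two $P\le2/\delta$. The total is at most $C\sigma$ when $R=1$, and at most $C\sigma\ln(1/\sigma)$ when $R=P$. These bounds hold for every $n$. Together, (a)–(d) prove (19).

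*Step 3: closing the loop.* First choose $P_0\ge72\chi\beta^2$. Then choose $\alpha$ small enough that Step 1 applies and
$$36\nu\chi\beta^2Q\le\frac1{4Q},\qquad\nu\le\frac1{2Q}.$$
In making these choices, replace $\beta$ by its absolute upper bound. Define
$$\Theta_t=\mathbb Ea_t^2+\frac12\sum_{i=1}^Q\Big(1-\frac{i-1}Q\Big)\mathbb E\Delta_{t-i}^2,$$
which is at most $4+2Q$. For $t\ge K+Q$, (18) and (19) give
$$\begin{aligned}\Theta_{t+1}&\le\Theta_t-\nu\,\mathbb Ea_t^2-\frac1{4Q}\sum_{i=1}^Q\mathbb E\Delta_{t-i}^2+\frac\nu2\max_{t-K<s\le t}\Theta_s+C\epsilon^2\\&\le\Big(1-\frac\nu2\Big)\max_{t-K<s\le t}\Theta_s+C\epsilon^2.\end{aligned}$$
The excess of this windowed maximum over $2C\epsilon^2/\nu$ shrinks by the factor $1-\nu/2$ every $K$ rounds. Hence $\mathbb Ea_t^2\le C\epsilon^2$ for $t\ge CK\ln(1/\sigma)$.

For the deterministic controller $K\le2\sigma^{-2/5}$, and for the randomized controller $K\le4/\sigma$. Finally, each setpoint applied in round $t$ satisfies $\|u^k-u^{*,k}\|\le a_t+C\delta+C\sqrt\sigma$. $\blacksquare$

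### D. Proof of Theorem 3

Throughout, $r$ is a sufficiently small absolute constant, and $\kappa=r/2$. By (9), all squared voltages lie in $[0.9,1.1]$.

Both feeders satisfy Assumptions 1, 2 and 3(a), with $\varrho=1/4$ and $L=3$, for the loads used below. In both, $u=0$ will be shown to have Slater margin $\gamma=r/16$. Since $\beta=4C_0r^2$, Lemma 1(ii) then gives Assumption 3 with $m=1/2$ and $B=192/r$.

**Part (i).** Put $k_0=\lceil1/\sigma\rceil$, and let $d$ be the smallest even integer satisfying
$$d^{5/2}\ge\sigma^{-1}\sqrt{\ln(4k_0)}.\tag{22}$$
The hub load is $1/4+l$, where $l$ is real and $|l|\le\sigma/4$. Leaf $n$ has load $\mathrm j\tau\theta_n$, where $\tau\in[0,1/2]$, $\theta_n\in\{\pm1\}$ and $\sum_n\theta_n=0$. Sums over $n$ in this part run over the leaves.

*Step 1: exact equations.* Put
$$s_n=\frac{\kappa(q_n-\tau\theta_n)}d,\qquad q_{\rm av}=\frac1d\sum_nq_n,\qquad\Gamma(s,h)=\frac{h-\sqrt{h^2-4s^2}}2.$$
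Power balance at leaf $n$ reads $V_n\bar V_1=h_n-\mathrm js_n$, which gives $h_n=h_1-\Gamma(s_n,h_1)\le h_1$. Power balance at the hub reads
$$h_1-V_1=\kappa(p-\tfrac14-l)-\sum_n\Gamma(s_n,h_1)+\mathrm j\kappa q_{\rm av}.$$
Thus $V_1=\sqrt{h_1-\kappa^2q_{\rm av}^2}-\mathrm j\kappa q_{\rm av}$, and
$$\kappa(p-\tfrac14-l)=h_1-\sqrt{h_1-\kappa^2q_{\rm av}^2}+\sum_n\Gamma(s_n,h_1).\tag{23}$$
Conversely, a root $h_1\in[0.9,1.1]$ of (23) gives, through these formulas, a power-flow solution with $\|v-\mathbf 1\|_\infty\le0.4$. By uniqueness, it is the operating point.

At $u=0$, (23) gives $h_1-\sqrt{h_1}\le-\kappa/8$. Hence $h_1\le1-r/16$, which is the required Slater margin.

*Step 2: the optimizer.* The right side of (23) increases with $h_1$ on $[0.9,1.1]$. Let $\Psi(q)$ be its value at $h_1=1$, so that $0\le\Psi\le C\kappa^2$. The voltage limits are then equivalent to $p\le\frac14+l+\Psi(q)/\kappa$.

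This bound lies in $(0,1/2)$, so it is attained at the optimum. The curtailment is $\Pi=\frac14-l-\Psi(q)/\kappa\in[1/8,3/8]$. Hence $q^*$ minimizes $\frac14\Pi^2+\frac1{4d}\sum_nq_n^2$. Since $|\partial\Psi/\partial q_n|\le C\kappa^2/d$, the minimizer is interior. Differentiating gives
$$q_n^*=a_0\kappa q_{\rm av}^*+a_n\frac\kappa d(q_n^*-\tau\theta_n),\tag{24}$$
where, evaluated at $q^*$,
$$a_0=\frac{\Pi}{\sqrt{1-\kappa^2q_{\rm av}^2}}\in[0,1],\qquad a_n=\frac{2\Pi}{\sqrt{1-4s_n^2}}\in[\tfrac14,\tfrac32].$$
Taking maxima in (24) gives the first bound below. Multiplying (24) by $\theta_n$ and summing gives the second:
$$\max_n|q_n^*|\le\frac{2\kappa}d,\qquad\frac1d\sum_n\theta_nq_n^*\le-\frac\kappa{16d}\quad\text{if }\tau=\tfrac12.\tag{25}$$
The right side of (24) is a contraction in the maximum norm and is Lipschitz in $(l,\tau)$, uniformly in $d$. This justifies the statement in Section IV that the optimizer moves by $O(\sigma)$ per step.

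*Step 3: concealing the signs.* Since $\theta_n=\pm1$, one can write
$$\Gamma(s_n,h)=E_n+\theta_nO_n,$$
where $E_n$ and $O_n$ depend only on $q_n,\tau,h$. The derivative of $\Gamma$ with respect to $s^2$ is at most 2, so
$$|O_n|\le2\kappa^2|q_n|/d^2.$$

Define a fictitious plant as follows. In (23), set $l=0$ and replace $\Gamma(s_n,h_1)$ by $E_n$. By the intermediate value theorem, the resulting equation has a root in $[0.9,1.1]$; let $h^\circ$ be the smallest. The fictitious readings are $h^\circ$ at the hub and $h^\circ-E_n$ at leaf $n$. They do not depend on $\theta$.

Start from any history that ends with $\tau=l=0$. Number the next steps $k=1,\dots,k_0$, and put $\tau^k=k/(2k_0)$. Simulate the deterministic controller on the fictitious readings. This produces inputs $(p^k,q^k)$ and numbers $O_n^k$, evaluated at $h^\circ$, that do not depend on $\theta$.

Let $k_1$ be the first step with $\sum_n(q_n^k)^2>1/d$, or let $k_1=k_0$ if there is none. For $k<k_1$,
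$$\sum_n(O_n^k)^2\le4\kappa^4d^{-5}.$$
Pair the leaves and give the two members of each pair opposite signs, independently and uniformly across pairs. By Hoeffding's inequality, for each $k<k_1$, the bound
$$\Big|\sum_n\theta_nO_n^k\Big|\le4\kappa^2d^{-5/2}\sqrt{\ln(4k_0)}\tag{26}$$
fails with probability at most $1/(2k_0)$. So some $\theta$ satisfies (26) for all $k<k_1$. The vector $-\theta$ does too, so one may also require $\sum_n\theta_nq_n^{k_1}\ge0$.

Run the true feeder with this $\theta$. For $k<k_1$, set
$$l^k=-\kappa^{-1}\sum_n\theta_nO_n^k,\qquad e_1^k=0,\qquad e_n^k=\theta_nO_n^k\quad\text{at the leaves}.$$
At step $k_1$, set $l=0$ and all errors to zero. By (22) and (26), $|l^k|\le\sigma/4$ when $\kappa\le1/16$, and $|e_n^k|\le\sigma$. Also, $\tau$ changes by at most $\sigma/2$ per step. Thus Assumption 4 holds.

For $k<k_1$, the number $h^\circ$ solves (23) exactly, and every true reading equals the fictitious one. The controller therefore applies the simulated inputs up to and including step $k_1$. If the leaves are not metered, no meter errors have been used.

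*Step 4: the error.* Suppose that $\sum_n(q_n^{k_1})^2>1/d$. The first bound in (25) gives
$$\|u^{k_1}-u^{*,k_1}\|\ge\frac{1-2\kappa}{\sqrt2\,d}.$$
Otherwise $k_1=k_0$ and $\tau=1/2$. The second bound in (25), the choice of $\theta$, and Cauchy–Schwarz give
$$\|u^{k_1}-u^{*,k_1}\|\ge\frac1{\sqrt2\,d}\sum_n\theta_n(q_n^{k_1}-q_n^*)\ge\frac\kappa{32d}.$$
In both cases the error is at least $\kappa/(32d)$.

Now return $\tau$ to zero at the same speed, with $l=0$ and exact readings, and repeat the construction. This defines one fixed sequence of loads and errors on which the tracking error is at least $\kappa/(32d)$ infinitely often. The choice of $d$ proves (i).

**Part (ii).** Node 2 has no load, and node 1 has a real load $\ell_1$. Write $u=(p_1,p_2)$. When $V_1=1$, the power delivered from node 2 to node 1 is
$$D(p_2)=\frac{\sqrt{1+4rS_2p_2}-1}{2r},\qquad S_2/2\le D'\le S_2.$$
For small $r$, (13) shows that $V_1$ increases with the injection at node 1. The upper voltage limit is therefore equivalent to $S_1(p_1-\ell_1)+D(p_2)\le0$.

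Use the two loads $\ell_1=\frac12+D(b)/S_1$ with $b\in\{0,\frac12\}$. They are within $\sigma$ of each other. At $u=0$, one has $h_1-\sqrt{h_1}=-rS_1\ell_1\le-r/4$, which gives the Slater margin.

The optimizer is $(\frac12,b)$. Indeed, this point is feasible, and the cost decreases in each coordinate on $\mathcal Y$, so no point with $p_2\le b$ is better. If $p_2=b+s$ with $s>0$, feasibility forces $S_1(\frac12-p_1)\ge S_2s/2$. By convexity, the cost then exceeds that of $(\frac12,b)$ by at least
$$S_1(\tfrac12-p_1)-S_2s(\tfrac12-b)\ge0.$$

The two optimizers are at distance $\sqrt\sigma/2$. Once $\ell^0,\dots,\ell^{k-1}$ are fixed, the distribution of $u^k$ is determined. Its mean-square distance to one of the two optimizers is at least $\sigma/16$. Choose the corresponding load as $\ell^k$, and continue inductively. $\blacksquare$
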